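# Online Domain Generalization Is as Easy as I.I.D. Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online model of domain generalization, an adversary repeatedly builds a test distribution from $E$ environments, either by mixing them (interpolation) or by also using negative coefficients (extrapolation). The original analysis gives the player exact, strongly convex risk functions and concludes that extrapolation is computationally much harder. We study the game when the environments are unknown and the player sees one sample per round, with no group label. We show that any proper learning algorithm for i.i.d. data can be converted, as a black box and in polynomial time, into a player for this game. Suppose the algorithm has excess risk $\Delta/n$, with high probability, on $n\le T$ i.i.d. samples from each playable distribution. Then the regret over $T$ rounds is $\tilde O(E\Delta+E^2)$ for exp-concave losses and $\tilde O(E\Delta+E^2+E\sqrt T)$ for arbitrary bounded losses. The term $E\Delta$ is optimal up to logarithms. The adversary may be adaptive and may play probability distributions arbitrarily far outside the convex hull of the environments, within their linear span. Extrapolation is therefore hard only when the extrapolated distributions are already hard to learn properly from i.i.d. data.

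## 1 Introduction

Predictors are seldom tested on the distribution they were trained on. Domain generalization models this by positing a few underlying environments from which test distributions are built. A common construction is likelihood reweighting. Convex combinations of the environments describe subpopulation shift (Sagawa et al., 2020), and combinations with negative coefficients describe extrapolation (Krueger et al., 2021). Many algorithms have been designed for such settings, yet ordinary training on pooled data remains hard to beat (Gulrajani and Lopez-Paz, 2021).

Rosenfeld, Ravikumar and Risteski (2022) studied this phenomenon through regret in a repeated game. For strongly convex risks, they proved that empirical risk minimization (ERM) attains the optimal regret $\Theta(\log T)$ under interpolation, while sublinear regret under extrapolation is NP-hard. Their player, however, knows every risk function and minimizes it exactly. Their extrapolations also include signed measures, from which no data can be drawn.

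What one usually has is a training algorithm that is trusted on i.i.d. data, and a stream of examples with no indication of where each came from. This leads to our question: **does learning under interpolation or extrapolation require anything beyond the ability to learn from i.i.d. data?**

For unrestricted sequences it requires much more, both statistically (Littlestone, 1988) and computationally (Hazan and Koren, 2016). Even an adversary with bounded likelihood ratios against an unknown base measure can force regret $\sqrt T$ on noiseless problems whose i.i.d. rate is $1/n$ (Blanchard, 2025). We prove that reweighting $E$ environments creates no such obstacle.

Our contributions are as follows.

- We give a black-box reduction from the domain generalization game to proper i.i.d. learning. It needs no knowledge of the environments, their number, or the learner's rate. For exp-concave losses it preserves every rate up to factors polynomial in $E$ and $\log T$, including fast rates when the environments disagree about the best predictor.
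- We show that the guarantee depends on the playable region only through its dimension and its i.i.d. learnability. For a distribution-free learner, interpolation and unbounded extrapolation have the same regret bound and the same running time.
- For convex classes and exp-concave losses, we characterize the minimax regret by the i.i.d. learning curve, up to a factor $\tilde O(E^2)$. We also treat nonlinear shifts of a latent variable and give a matching lower bound for the reduction.

## 2 The Single-Distribution Problem

Let $\mathcal Z$ be a space of examples, $\mathcal H$ a convex set of predictors, and $\ell:\mathcal H\times\mathcal Z\to[0,1]$ a loss that is convex in the predictor. Every bounded loss fits this description if $\mathcal H$ consists of randomized predictors. The loss is *$\eta$-exp-concave* if $e^{-\eta\ell(\cdot,z)}$ is concave for each $z$. For example, squared loss on $[0,1]$ is $\frac12$-exp-concave.

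The model class $\mathcal F\subseteq\mathcal H$ is arbitrary and need not be convex. For a finite signed measure $\mu$, write
$$L(h,\mu)=\int\ell(h,z)\,d\mu(z),\qquad L^*(\mu)=\inf_{f\in\mathcal F}L(f,\mu).$$
Throughout, $T\ge8$, $1\le E\le T$, all maps are assumed measurable, and $\tilde O$ hides powers of $\log T$.

**Interpolation and extrapolation.** An *$E$-dimensional region* is a convex set $\mathcal P$ of probability distributions whose linear span has dimension at most $E$. The convex hull of $E$ environments is one example. Another is the set of all their affine combinations that are probability distributions, with or without a bound on the negative coefficients.

**Batch learners.** A learner $A$ maps a sample, possibly at random, to a nonempty list of at most $T$ members of $\mathcal F$. Usually the list has one member. Set $\delta=T^{-11E}$. We say that $A$ *has error $\Delta$ on $\mathcal P$* if, for every $P\in\mathcal P$ and $n\le T$, its output on $n$ i.i.d. samples from $P$ contains, with probability at least $1-\delta$, some $h$ with
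$$n\,\big(L(h,P)-L^*(P)\big)\le\Delta. \tag{1}$$

We do not assume that $A$ minimizes empirical risk, is stable, or does anything sensible on other inputs. We do assume that it is *proper*, meaning that its outputs lie in $\mathcal F$. This is no restriction when $\mathcal F$ contains an optimal predictor for each $P\in\mathcal P$, since we may then replace $\mathcal F$ by $\mathcal H$.

## 3 The Sequential Game with Samples

> **Algorithm 1: Domain generalization from samples**
>
> A region $\mathcal P$ is fixed and hidden from the player. For $t=1,\dots,T$:
>
> 1. The player chooses $\hat h_t\in\mathcal H$.
> 2. The adversary, knowing $\hat h_t$ and the whole history, chooses $P_t\in\mathcal P$.
> 3. The player observes a single example $z_t\sim P_t$.
>
> The regret is $R_T=\sum_{t=1}^T L(\hat h_t,P_t)-L^*\big(\sum_{t=1}^TP_t\big)$.

The order of play and the regret are those of Rosenfeld et al. (2022), but our player has far less information.

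### 3.1 Why Retraining Is Not Enough

The obvious strategy is to play $A(z_1,\dots,z_{t-1})$. It can destroy a fast rate, even for interpolation with a strongly convex loss.

**Proposition 1.** *There are two environments and a learner for squared loss with error $2+\log(2/\delta)$ on their convex hull, for which retraining has regret at least $\sqrt T/4$ whenever $T\ge12$ is a multiple of four.*

*Proof.* Let the environments be point masses at $0$ and $1$, with $\mathcal F=[0,1]$ and $\ell(h,z)=(h-z)^2$. Let $A$ return $\max(0,\bar z-n^{-1/2})$, where $\bar z$ is the sample mean, and $0$ on the empty sample. Hoeffding's inequality gives the stated error.

Play $T/2$ zeros and then $T/2$ ones. The running mean has nonnegative regret, because its loss in each round is at least the increase in $L^*$. The loss of $A$ is never smaller. In the last $T/4$ rounds $\bar z\in[\frac13,\frac12]$, so $A$ loses at least an additional $2(1-\bar z)n^{-1/2}\ge T^{-1/2}$ per round. ∎

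### 3.2 The Player

Our player trains on randomly tilted subsamples of the history. The tilts act at every time scale, so that some subsample resembles the history as it will look a little later.

Let $\mathcal D$ be the set of dyadic integer intervals $(i2^j,(i+1)2^j]$ contained in $[1,T]$. There are $J=\lfloor\log_2T\rfloor+1$ scales. Put $\sigma=1/(8J)$. For $g\in\mathbb R^{\mathcal D}$, define
$$u_s(g)=\frac12+\sigma\sum_{I\ni s}g_I,\qquad p_s(g)=\min\{1,\max\{0,u_s(g)\}\}.$$
Note that $p_s(g)+p_s(-g)=1$.

The routine $\mathrm{Train}(\tau,g)$ keeps each $z_s$, $s\le\tau$, independently with probability $p_s(g)$. It shuffles the kept points, runs $A$, and pads the output to $T$ entries by repetition.

> **Algorithm 2: One run, with input $g$**
>
> For $t=1,\dots,T$:
>
> 1. Repeat $T^3$ times independently: obtain $g'$ from $g$ by redrawing every $g_I$ with $I\subseteq[1,t-1]$ from $N(0,1)$, and call $\mathrm{Train}(t-1,g')$. The $T^4$ resulting entries form the pool $H_{t-1}$.
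> 2. Set $q_1=\mathrm{Unif}(H_0)$, or $q_t=(1-\frac1T)q_{t-1}^++\frac1T\mathrm{Unif}(H_{t-1})$ if $t>1$. Output $h_t(g)=\sum_hq_t(h)\,h$.
> 3. Given $z_t$, let $a_t(h)=\ell(h_t(g),z_t)-\ell(h,z_t)$ and set $q_t^+(h)\propto q_t(h)\big/\big(1-\frac\eta6p_t(g)a_t(h)\big)$.

In round $t$, the player draws fresh standard Gaussian vectors $g^1,\dots,g^{T^2}$. It simulates a run for each $\pm g^i$ on $z_1,\dots,z_{t-1}$, using fresh coins, and plays the convex combination
$$\hat h_t=\frac1{T^2}\sum_{i=1}^{T^2}\Big[p_t(g^i)\,h_t(g^i)+p_t(-g^i)\,h_t(-g^i)\Big]. \tag{2}$$
Its only parameters are $T$ and $\eta$. It makes at most $2T^7$ calls to $A$ and uses polynomially many loss evaluations and arithmetic operations, regardless of $E$.

## 4 Theoretical Results

We first need to know that $A$ can be trusted on adaptively generated data, about which (1) says nothing. Put
$$\Delta'=2\Delta+88E\log T+1 .$$

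**Lemma 1.** *Let $A$ have error $\Delta$ on an $E$-dimensional region $\mathcal P$. Fix $\tau\le T$ and $p_1,\dots,p_\tau\in[0,1]$. In any play of the game, keep $z_s$ with probability $p_s$, using independent coins, and run $A$ on the shuffled kept points. With probability at least $1-T^{-4}$, the output contains an $h$ such that*
$$L(h,M)\le L^*(M)+\Delta',\qquad\text{where } M=\sum_{s\le\tau}p_sP_s .$$

The measure $M$ is itself random and depends on the sample. The proof, in Appendix C, compares the sample with a Poisson process at a multiplicative cost of $T^{O(E)}$.

### 4.1 The Reduction

**Theorem 1.** *Let $A$ have error $\Delta$ on an $E$-dimensional region $\mathcal P$, and let $\eta\in(0,1]$. For an absolute constant $C$, put*
$$B=C\,E\log^3T\,\Big(\Delta+E\log T+\frac{\log T}\eta\Big).$$
*Against every adversary, the player (2) has the following guarantees.*

*(a) If the loss is $\eta$-exp-concave, then $\mathbb E R_T\le B$.*

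*(b) For every loss as in Section 2, $\mathbb ER_T\le B+2\eta\,\mathbb EL^*\big(\sum_tP_t\big)$.*

*Proof sketch.* A run is charged for round $t$ with weight $p_t(g)$. The weights for $g$ and $-g$ sum to one, so it suffices to bound the weighted regret of one run. A determinant argument divides time into $O(E\log^3T)$ phases. The weighted distributions arriving in a phase, apart from its last round, can be reproduced by a small change in the Gaussian weights of the past.

Consider a model trained with those changed weights. It is nearly optimal for the history through the *end* of the phase. The player cannot identify this model, but its law is close to the law of a pool member. It is therefore unlikely to beat the entire pool on that phase. The best pool member thus inherits its guarantee, and these guarantees telescope. Steps 2 and 3 track the best member of each phase's pool. Appendix A gives the full proof. ∎

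Taking $\eta=T^{-1/2}$ in (b) gives regret $\tilde O(E\Delta+E^2+E\sqrt T)$ for every bounded loss. Taking $\eta=1$ gives $\tilde O(E\Delta+E^2)$ for realizable classification.

Theorem 1 makes no distinction between convex and affine combinations. This is consistent with the NP-hardness result of Rosenfeld et al. (2022). Their hard instance repeats one signed combination whose risk is already hard to minimize offline. For probability distributions, our theorem shows that offline hardness is the only obstacle: an efficient proper learner for the region always yields an efficient player.

### 4.2 Consequences

Suppose $\mathcal F=\mathcal H$, and let $\mathfrak P$ be any collection of $E$-dimensional regions. Let $V_T$ be the minimax expected regret when the player knows $\mathfrak P$ but not the region in use. Let $\varepsilon_n$ be the minimax expected excess risk from $n$ i.i.d. samples of an unknown member of $\bigcup\mathfrak P$. Put $\Lambda_T=\max_{1\le n\le T}n\varepsilon_n$.

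**Corollary 1 (Value of the game).** *For an $\eta$-exp-concave loss with $\eta\le1$,*
$$\Lambda_T\ \le\ V_T\ \le\ O(E^2\log^4T)\,(\Lambda_T+1/\eta).$$
*Without exp-concavity, the same holds with $\sqrt T$ in place of $1/\eta$.*

Thus, for fixed $E$ and an exp-concave loss, the i.i.d. learning curve determines the regret up to logarithms. Existing statistical results can be inserted directly.

**Corollary 2 (Misspecified regression).** *Consider squared loss with responses in $[0,1]$. Let $\mathcal F$ be a convex class of $[0,1]$-valued functions whose $L_2(Q)$ metric entropy is $O(\epsilon^{-a})$ uniformly in $Q$, where $0<a<2$. With least squares as $A$ and $\eta=\frac12$, on every $E$-dimensional region,*
$$\mathbb ER_T=\tilde O\big(E\,T^{a/(2+a)}+E^2\big).$$

For monotone functions on the line, $a=1$. We obtain regret $\tilde O(ET^{1/3}+E^2)$ in polynomial time, although unrestricted sequences force linear regret for this class.

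The theorem also covers some shifts that are nonlinear in their parameters. Let a latent variable $\xi$ have density proportional to $e^{\langle\vartheta,\phi(\xi)\rangle}$ with respect to a base distribution. Here $\vartheta,\phi(\xi)\in\mathbb R^q$, $\|\vartheta\|_2\le1$ and $\|\phi(\xi)\|_2\le b$. The example $z$ is generated from $\xi$ by a fixed random map. The base distribution, $\phi$ and the map are all unknown.

**Corollary 3 (Shifts of generative parameters).** *Let $m=\lceil8b+3\log T\rceil$ and $E=\binom{m+q}q\le T$. If $A$ satisfies (1) for all distributions, then the bounds of Theorem 1 hold against an adversary that chooses $\vartheta_t$ adaptively.*

For fixed $q$ and $b$, this $E$ is polylogarithmic in $T$. The corollaries are proved in Appendix B.

### 4.3 A Matching Lower Bound

The product $E\Delta$ is necessary even for oblivious interpolation and unlimited computation. We use the familiar binary-search construction; Wu et al. (2023) prove closely related bounds.

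**Theorem 2.** *Let $E\le d\le T/E$. There are a class $\mathcal F$ with squared loss, a family of $E$-tuples of environments, and a learner with error $\Delta=O(d\log T)$ on the convex hull of every tuple, such that every player has expected regret at least $Ed/7$ on one of these hulls.*

*Proof.* Let $\mathcal F$ consist of the functions $f_\vartheta(j,x)=\mathbf 1\{x\le\vartheta_j\}$ on $[d]\times[0,1]$, for $\vartheta\in[0,1]^d$. In environment $i\le E$, the index $j$ is uniform, $x$ is the midpoint of the dyadic interval of length $2^{1-i}$ containing $\vartheta_j$, and $y=f_\vartheta(j,x)$.

Every mixture is realizable, and $\mathcal F$ has VC dimension $d$. With probability $1-\delta$, any consistent hypothesis therefore has error rate $O((d\log(2n)+\log(1/\delta))/n)$ (Blumer et al., 1989). So ERM has $\Delta=O(d\log T)$.

Draw $\vartheta$ uniformly and play the environments in order, each for at least $d$ rounds. When index $j$ first appears in environment $i$, its label is the $i$th binary digit of $\vartheta_j$. This is a fair coin given the history and $(j,x)$, so the expected loss is at least $\frac14$. In expectation, at least $(1-1/e)d$ indices appear in each environment. Since $f_\vartheta$ has zero loss, the regret averaged over $\vartheta$ is at least $Ed/7$. ∎

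## 5 Related Work

Abernethy et al. (2009) relate adversarial regret to stochastic processes by minimax duality. The closest statistical result to ours is due to Wu, Grama and Szpankowski (2023). They allow $K$ distinct covariate distributions and adversarial labels. For binary classes of VC dimension $d$, they obtain regret $\tilde O(\sqrt{KdT})$, or $\tilde O(Kd)$ for mixable losses, by aggregating over covers of the class. Theorem 1 applies to arbitrary classes and to learners that rely on distributional assumptions, and it preserves computational efficiency.

An $E$-dimensional region is also a smoothed adversary with an unknown base measure and density bound $2E$. Block et al. (2024) analyze ERM in that model under well-specification. Blanchard (2025) gives optimal agnostic rates for classification, and Voitovych et al. (2026) give an algorithm based on a weighted ERM oracle. These works handle stronger adversaries, and the latter two have a better dependence on $E$ for agnostic classification. Their guarantees are of order at least $\sqrt T$, as is unavoidable in general under smoothness alone. For monotone regression, the bound of Voitovych et al. is of order $T^{3/4}$, compared with $T^{1/3}$ here.

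Reductions from online to offline *optimization* assume that each round's loss function is observed and has linear or Lipschitz structure in a finite-dimensional decision space (Kalai and Vempala, 2005; Kakade et al., 2009; Suggala and Netrapalli, 2020). Here the linear structure is hidden and holds only in expectation. Li and Tewari (2018) and Dewasurendra (2026) analyze exact best responses to a subsampled or bootstrapped history.

Our proof borrows several ideas. Bhaskara et al. (2023) observed that the better of two perturbed leaders matches a leader that sees the next loss; their player is told which is better. We apply this idea to entire phases and replace the hint by aggregation. Dyadic noise comes from private counting (Dwork et al., 2010). Our aggregation rule combines fixed share (Herbster and Warmuth, 1998) with a second-order correction in the spirit of Wintenberger (2017). Lemma 1 is related to de Finetti reductions (Christandl et al., 2009) and soft local times (Popov and Teixeira, 2015), and its proof uses the characteristic function of a convex cone (Vinberg, 1963).

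## 6 Conclusion and Future Directions

Under finite-dimensional shift, online domain generalization reduces to proper i.i.d. learning. The reduction uses only subsampling, retraining and averaging, and it treats interpolation and extrapolation alike.

Three questions remain. First, our telescoping argument uses properness, and we have no comparable theorem for improper learners in misspecified problems. Second, Theorem 2 concerns the worst learning curve with a given $\Delta$. For curves of order $n^{-1/2}$, a factor $\sqrt E$ might suffice, and the additive $E^2$ might be avoidable in general. Third, our player establishes polynomial running time but is far from practical. It would be valuable to obtain the same guarantee with only a few training calls per round.

## References

- J. Abernethy, A. Agarwal, P. Bartlett, A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT, 2009.
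- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
- A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, K. Munagala. Online learning and bandits with queried hints. ITCS, 2023.
- M. Blanchard. Agnostic smoothed online learning. STOC, 2025. arXiv:2410.05124.
- A. Block, A. Rakhlin, A. Shetty. On the performance of empirical risk minimization with smoothed data. COLT, 2024.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.
- M. Christandl, R. König, R. Renner. Postselection technique for quantum channels with applications to quantum cryptography. Phys. Rev. Lett., 2009.
- P. Dewasurendra. Dirichlet follow-the-leader closes the gap in simultaneous multiclass U-calibration. arXiv:2608.06656, 2026.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.
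- I. Gulrajani, D. Lopez-Paz. In search of lost domain generalization. ICLR, 2021.
- E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.
- M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.
- S. Kakade, A. Kalai, K. Ligett. Playing games with approximation algorithms. SIAM J. Comput., 2009.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- V. Koltchinskii. *Oracle Inequalities in Empirical Risk Minimization and Sparse Recovery Problems.* Springer, 2011.
- D. Krueger et al. Out-of-distribution generalization via risk extrapolation. ICML, 2021.
- Z. Li, A. Tewari. Sampled fictitious play is Hannan consistent. Games Econ. Behav., 2018.
- N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
- S. Popov, A. Teixeira. Soft local times and decoupling of random interlacements. JEMS, 2015.
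- E. Rosenfeld, P. Ravikumar, A. Risteski. An online learning approach to interpolation and extrapolation in domain generalization. AISTATS, 2022. arXiv:2102.13128.
- S. Sagawa, P. W. Koh, T. Hashimoto, P. Liang. Distributionally robust neural networks for group shifts. ICLR, 2020.
- A. Suggala, P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. ALT, 2020.
- E. Vinberg. The theory of convex homogeneous cones. Trans. Moscow Math. Soc., 1963.
- S. Voitovych, A. Block, A. Rakhlin, A. Shetty. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499, 2026.
- O. Wintenberger. Optimal learning with Bernstein online aggregation. Machine Learning, 2017.
- C. Wu, A. Grama, W. Szpankowski. Online learning in dynamically changing environments. COLT, 2023.

## Appendix A: Proof of Theorem 1

**Coordinates.** Let $r\le E$ be the dimension of the span of $\mathcal P$. The set $\mathcal P$ is bounded in this space, so we can choose $Q_1,\dots,Q_r\in\mathcal P$ whose absolute determinant is at least half the supremum over all such choices. By Cramer's rule, every $P\in\mathcal P$ has coordinates in $[-2,2]$ in this basis. This is an approximate barycentric spanner (Awerbuch and Kleinberg, 2008).

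We identify measures in the span with their coordinate vectors. Then $|L(h,\nu)|\le\|\nu\|_1$ for all $h$, so $L^*$ is $1$-Lipschitz in $\|\cdot\|_1$.

**Step 1: Reduction to one run.** Let $\omega$ consist of a standard Gaussian $g$ and the coins of one run, drawn independently of the entire game. Apply this run to the game's examples. Write $p_t=p_t(g)$, $h_t=h_t(g)$ and
$$Y_t=\sum_{s\le t}p_sP_s .$$

By convexity, $L(\hat h_t,P)$ is at most the average over $i$ of
$$p_t(g^i)L(h_t(g^i),P)+p_t(-g^i)L(h_t(-g^i),P).$$
Given the past, these are $T^2$ i.i.d. linear functions of $P$. They take values in $[0,1]$ on $\mathcal P$ and have mean $2\mathbb E_\omega[p_tL(h_t,P)]$. At each $Q_j$, the expected deviation of their average from its mean is at most $1/(2T)$. The expected supremum of the deviation over $\mathcal P$ is therefore at most $r/T$. Hence
$$\mathbb E\sum_tL(\hat h_t,P_t)\le r+2\,\mathbb E\sum_tp_tL(h_t,P_t). \tag{3}$$
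Since $L^*$ is superadditive and $p_t(g)+p_t(-g)=1$, we also have
$$2\,\mathbb EL^*(Y_T)\le\mathbb EL^*\Big(\sum_tP_t\Big). \tag{4}$$

**Step 2: Phases.** For an interval $I$, let $M_I=\sum_{s\in I}P_s$. Sums over $I$ below range over $\mathcal D$. Define
$$W_\tau=\frac1r\mathrm{Id}+\sum_{I\subseteq[1,\tau]}M_IM_I^\top,\qquad|v|_\tau^2=v^\top W_\tau^{-1}v,\qquad\theta=\frac1{128J^2}.$$
The first phase starts after time $0$. A phase starting after time $\tau$ ends at the first $\tau'$ with
$$\sum_{I\subseteq(\tau,\tau']}|M_I|_\tau^2>\theta,$$
or at $T$ if there is no such time. The phases depend only on the transcript of the game.

For positive semidefinite $S$, we have $\det(\mathrm{Id}+S)\ge1+\operatorname{tr}S$. So every phase except possibly the last multiplies $\det W$ by at least $1+\theta$. On the other hand, $\sum_I\|M_I\|_2^2\le4r\sum_I|I|^2\le8rT^2$, and the AM–GM inequality gives $\det W_T/\det W_0\le(1+8rT^2)^r$. The number of phases is thus at most
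$$k:=1+\frac{r\log(9T^3)}{\log(1+\theta)}=O(E\log^3T).$$

**Step 3: Reproducing a phase from the past.** In this step and the next, condition on the transcript and fix a phase $(\tau,\tau']$. Let $K=(\tau,\tau'-1]$, so that $\sum_{I\subseteq K}|M_I|_\tau^2\le\theta$. Every subinterval $K'$ of $K$ is a disjoint union of at most $2J$ dyadic intervals. Cauchy–Schwarz then gives $|M_{K'}|_\tau^2\le2J\theta$.

Split $g=(g^-,g^+)$, where $g^-$ contains the coordinates with $I\subseteq[1,\tau]$. The vector
$$D=\sum_{s\in K}u_s(g)P_s=\tfrac12M_K+\sigma\sum_Ig_IM_{I\cap K}$$
depends only on $g^+$. Consider the Gaussian vector $X=W_\tau^{-1/2}D/\sigma$. At most $2J$ dyadic intervals meet $K$ without being contained in it. Therefore
$$\|\mathbb EX\|_2^2\le\frac{2J\theta}{4\sigma^2}=\frac J4,\qquad\operatorname{tr}\operatorname{Cov}X=\sum_I|M_{I\cap K}|_\tau^2\le\theta+4J^2\theta\le\frac18 .$$
Let $\lambda_j$ be the eigenvalues of $\operatorname{Cov}X$. Using $\|X\|_2^2\le2\|\mathbb EX\|_2^2+2\|X-\mathbb EX\|_2^2$, we obtain
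$$\mathbb Ee^{\|X\|_2^2}\le e^{J/2}\prod_j(1-4\lambda_j)^{-1/2}\le2T\sqrt2\le3T. \tag{5}$$

For $I\subseteq[1,\tau]$, let $c_I=M_I^\top W_\tau^{-1}D/\sigma$, and put $\nu=W_\tau^{-1}D/r$. Expanding $W_\tau$ shows that
$$D=\sigma\sum_{I\subseteq[1,\tau]}c_IM_I+\nu,\qquad\sigma^2\|c\|_2^2+r\|\nu\|_2^2=\sigma^2\|X\|_2^2 .$$
Thus $\|c\|_2\le\|X\|_2$ and $\mathbb E\|\nu\|_1\le\sigma\mathbb E\|X\|_2\le1$. The shifted vector $\tilde g=(g^-+c,g^+)$ satisfies
$$\sum_{s\le\tau}u_s(\tilde g)P_s=\sum_{s\le\tau}u_s(g)P_s+D-\nu. \tag{6}$$

**Step 4: The best member of the pool.** For the analysis only, let $\tilde H=\mathrm{Train}(\tau,\tilde g)$, with fresh coins. Call a Gaussian vector *clipped* if some $u_s$ lies outside $[0,1]$. A standard Gaussian vector is clipped with probability at most $2Te^{-8J}\le T^{-3}$. Consider three bad events:

1. $\min_{h\in\tilde H}L(h,D)<\min_{h\in H_\tau}L(h,D)$.
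2. The vector $\tilde g$ is clipped.
3. No $h\in\tilde H$ satisfies $L(h,\tilde Y)\le L^*(\tilde Y)+\Delta'$, where $\tilde Y=\sum_{s\le\tau}p_s(\tilde g)P_s$.

All three are determined by $(\tilde g,H_\tau,\tilde H)$. We first bound them under the *reference law* in which the shift $c$ is omitted from $\tilde g$.

Under that law, given $g^+$, the list $\tilde H$ and the $T^3$ lists forming $H_\tau$ are i.i.d., and $D$ is fixed. By symmetry, the first event has probability at most $T^{-3}$. The second has probability at most $T^{-3}$ as well.

For each fixed $s<T$, let $\rho_s$ be the probability, given the transcript, that $\mathrm{Train}(s,g')$ with an independent standard Gaussian $g'$ fails the conclusion of Lemma 1. Applying that lemma conditionally on $g'$ gives $\mathbb E\rho_s\le T^{-4}$. The third event has reference probability $\rho_\tau\le\rho:=\sum_{s<T}\rho_s$, where $\mathbb E\rho\le T^{-3}$.

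Given $g^+$, the shift $c$ is fixed and $H_\tau$ is independent of $g^-$. The true law of $(\tilde g,H_\tau,\tilde H)$ therefore has density $\exp(\langle c,\tilde g^-\rangle-\|c\|_2^2/2)$ with respect to the reference law. By (5), this density has second moment $\mathbb Ee^{\|c\|_2^2}\le3T$. By Cauchy–Schwarz, the true probability that a bad event occurs or $g$ is clipped is at most
$$\epsilon:=\sqrt{3T(\rho+2T^{-3})}+T^{-3}.$$
Averaging over transcripts gives $\mathbb E\epsilon\le4/T$.

Outside these events, $Y_\tau+D=Y_{\tau'-1}$, and (6) gives $\tilde Y=Y_{\tau'-1}-\nu$. Some $\tilde h\in\tilde H$ therefore has
$$L(\tilde h,Y_{\tau'-1})\le L^*(Y_{\tau'-1})+\Delta'+2\|\nu\|_1 .$$
Since $\tilde h\in\mathcal F$, we also have $L(\tilde h,Y_\tau)\ge L^*(Y_\tau)$. Subtracting,
$$\min_{h\in H_\tau}L(h,D)\le L(\tilde h,D)\le L^*(Y_{\tau'-1})-L^*(Y_\tau)+\Delta'+2\|\nu\|_1 .$$
Round $\tau'$ costs at most $1$, and $L^*(Y_t)$ is nondecreasing in $t$. On the excluded events, the whole phase costs at most $\tau'-\tau$. Hence
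$$\mathbb E_\omega\min_{h\in H_\tau}L(h,Y_{\tau'}-Y_\tau)\le\mathbb E_\omega\big[L^*(Y_{\tau'})-L^*(Y_\tau)\big]+\Delta'+3+(\tau'-\tau)\epsilon. \tag{7}$$

**Step 5: Aggregation.** Throughout each phase, let $\pi_t$ be a minimizer in (7). Summing over phases and averaging over transcripts,
$$\mathbb E\sum_tp_tL(\pi_t,P_t)\le\mathbb EL^*(Y_T)+k(\Delta'+3)+4 .$$
Put $\kappa=0$ in case (a) and $\kappa=2\eta$ in case (b). Lemma 2 below, together with (3) and (4), gives
$$\mathbb ER_T\le\kappa\,\mathbb EL^*\Big(\sum_tP_t\Big)+r+2(1+\kappa)\Big[k(\Delta'+3)+4+\frac{12(5k\log T+1)}\eta\Big].$$
Substituting the values of $k$ and $\Delta'$ proves the theorem. ∎

## Appendix B: Proofs of the Corollaries

**Corollary 1.** Let the adversary always play the same $P$. Every round then contributes nonnegative regret. By convexity, the average of the player's first $n$ predictors has expected excess risk at most $\mathbb ER_T/n$. Thus $n\varepsilon_n\le V_T$.

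For the upper bound, let $m=\lceil\log_2(1/\delta)\rceil$. Given $n\ge m$ samples, form $m$ disjoint parts of size $n'=\lfloor n/m\rfloor$. On each part, run an estimator with expected excess risk at most $(\Lambda_T+1)/n'$, and return all $m$ results. By Markov's inequality and independence, one of them has excess risk at most $2(\Lambda_T+1)/n'$ with probability at least $1-\delta$.

Since $n\le2mn'$, this gives (1) with $\Delta=4m(\Lambda_T+1)$. For $n<m$, that bound is trivial. Now apply Theorem 1(a), or Theorem 1(b) with $\eta=T^{-1/2}$. ∎

**Corollary 2.** For a convex class with the stated entropy and any distribution, least squares has excess risk $O(n^{-2/(2+a)}+\log(1/\delta)/n)$ with probability $1-\delta$ (Koltchinskii, 2011, Section 5.1). Hence $\Delta=O(T^{a/(2+a)}+E\log T)$, and Theorem 1(a) applies. ∎

**Corollary 3.** On $[-b,b]$, the degree-$m$ Taylor polynomial of $e^x$ has relative error at most
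$$\frac{e^{2b}b^{m+1}}{(m+1)!}\le e^{2b-m-1}\le T^{-3}.$$
Replace the exponential by this polynomial and renormalize. The resulting law of $z$ is a probability distribution within total variation distance $2T^{-3}$ of the original.

All these laws lie in the span of $\binom{m+q}q$ fixed signed measures, one for each monomial in $\vartheta$. Theorem 1 applies to their convex hull. The original and modified games can be coupled so that all choices and examples agree except with probability $2T^{-2}$. Expected cumulative risks therefore differ by $O(1)$, which is absorbed into $B$. ∎

## Appendix C: Lemmas

**Lemma 2 (Aggregation).** *Consider the run in Step 1 of Appendix A. Partition $[1,T]$ into at most $k$ intervals, and on each interval $(\tau,\tau']$ let $\pi_t$ be a fixed entry of $H_\tau$. The partition and entries may depend on the whole game and on $\omega$. Then*
$$\mathbb E\sum_tp_tL(h_t,P_t)\le(1+\kappa)\Big[\mathbb E\sum_tp_tL(\pi_t,P_t)+\frac{12(5k\log T+1)}\eta\Big],$$
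*where $\kappa=0$ for an $\eta$-exp-concave loss and $\kappa=2\eta$ otherwise.*

*Proof.* Put $\gamma=\eta/6$, $\psi_t(h)=1/(1-\gamma p_ta_t(h))$ and $Z_t=\sum_hq_t(h)\psi_t(h)$.

Let $w$ be the law of the following Markov chain on pool positions. It starts uniformly in $H_0$. After round $t$, it jumps to a uniform position in $H_t$ with probability $1/T$, and otherwise stays put. Induction on the updates gives
$$\prod_tZ_t=\sum_\pi w(\pi)\prod_t\psi_t(\pi_t).$$
Every path in the statement has $w(\pi)\ge T^{-5k}/e$.

Let $\bar a_t(h)=L(h_t,P_t)-L(h,P_t)$. For a fixed path of positions, define
$$G(\pi)=\prod_t\big(1-\gamma p_ta_t(\pi_t)\big)\,e^{\gamma p_t\bar a_t(\pi_t)}.$$
Given $\omega$ and the game up to the choice of $P_t$, the $t$th factor has mean $(1-x)e^x\le1$, where $x=\gamma p_t\bar a_t(\pi_t)$. Thus $\bar G=\sum_\pi w(\pi)G(\pi)$ has mean at most one, and $\mathbb E\log\bar G\le0$. Simultaneously for all paths,
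$$\gamma\sum_tp_t\bar a_t(\pi_t)=\log G(\pi)+\sum_t\log\psi_t(\pi_t)\le\log\bar G+\sum_t\log Z_t+2\log\frac1{w(\pi)}. \tag{8}$$

It remains to bound $Z_t$. Since $1/(1-x)\le1+x+2x^2$ for $|x|\le\frac12$,
$$Z_t\le1+\gamma p_t\sum_hq_t(h)\Big(a_t(h)+\frac\eta3a_t(h)^2\Big).$$

Suppose the loss is $\eta$-exp-concave. Then $\sum_hq_t(h)e^{\eta a_t(h)}\le1$. Also, $a+\eta a^2/3\le(e^{\eta a}-1)/\eta$ for $|a|\le1$. Hence $Z_t\le1$, and taking expectations in (8) proves the claim.

In general, convexity gives $\sum_hq_t(h)a_t(h)\le0$. Moreover, $a_t(h)^2\le|a_t(h)|\le2\ell(h_t,z_t)-a_t(h)$. It follows that $\log Z_t\le\frac{2\eta}3\gamma p_t\ell(h_t,z_t)$. Take expectations in (8), rearrange, and use $(1-2\eta/3)^{-1}\le1+2\eta$. ∎

For the remaining lemmas, we use the coordinates of Appendix A. Define
$$\mathcal C=\{mP:m\ge0,\ P\in\mathcal P\},\qquad\mathcal C^*=\{x\in\mathbb R^r:\langle x,v\rangle\ge0\text{ for all }v\in\mathcal C\},$$
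$$Q=\sum_jQ_j,\qquad\zeta=\frac1{2r},\qquad\Gamma(U)=\int_{\mathcal C^*}e^{-\langle x,U\rangle}\,dx .$$
The cone $\mathcal C^*$ lies in the nonnegative orthant. It contains a neighborhood of the all-ones vector, because $\mathcal P$ is bounded and the coordinates of each member sum to one. So $0<\Gamma<\infty$ on $\zeta Q+\mathcal C$. Furthermore, $\Gamma$ is nonincreasing in each coordinate and homogeneous of degree $-r$.

**Lemma 3.** *If $U\in\zeta Q+\mathcal C$ and $v\in\mathcal C$, then, as measures,*
$$U+v\le\frac{\Gamma(U)}{\Gamma(U+v)}\,U .$$

*Proof.* For a measurable set $F\subseteq\mathcal Z$, the vector $x_F=(Q_j(F))_j$ lies in $\mathcal C^*$ and satisfies $\langle x_F,U\rangle=U(F)$. For $s>0$, we have $\mathcal C^*+sx_F\subseteq\mathcal C^*$, so
$$\Gamma(U)\big(1-e^{-sU(F)}\big)=\int_{\mathcal C^*\setminus(\mathcal C^*+sx_F)}e^{-\langle x,U\rangle}\,dx .$$
Replacing $U$ by $U+v$ can only decrease the right side. Dividing by $s$ and letting $s\to0$ gives $\Gamma(U+v)\,(U+v)(F)\le\Gamma(U)\,U(F)$. ∎

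Let $\Pi_U$ denote a Poisson process with finite intensity measure $U$, viewed as a multiset. We write $+$ for multiset union.

**Lemma 4.** *Let $P$ be a probability distribution, $p\in[0,1]$ and $\beta\ge1$, with $U+pP\le\beta U$. Let $z\sim P$ be independent of $\Pi_U$. For every nonnegative function $\varphi$ on multisets,*
$$(1-p)\,\mathbb E\varphi(\Pi_U)+p\,\mathbb E\varphi(\Pi_U+\{z\})\le\beta\,\mathbb E\varphi(\Pi_{U+pP}).$$

*Proof.* Let $f=d(pP)/dU\in[0,\beta-1]$, and for a multiset $S$ put $x=\sum_{y\in S}f(y)$. We compare densities with respect to the law of $\Pi_U$. By the Mecke formula, the mixture on the left has density $1-p+x$. The law of $\Pi_{U+pP}$ has density $e^{-p}\prod_{y\in S}(1+f(y))$. Since $\log(1+f)\ge f/(1+f)\ge f/\beta$, the latter density is at least
$$e^{x/\beta-p}\ge1-p+x/\beta\ge(1-p+x)/\beta .\qquad∎$$

**Proof of Lemma 1.** Round $M$ upward to the measure $M^+$ with coordinates $\zeta(\lceil M_j/\zeta\rceil+1)$. The difference $M^+-M$ has coordinates in $[\zeta,2\zeta)$, so it belongs to $\zeta Q+\mathcal C$ and has mass at most $1$. In particular, $M^+\in\zeta Q+\mathcal C\subseteq\mathcal C$. Since $|M_j|\le2T$, the measure $M^+$ takes at most $(8rT+1)^r\le(9T^2)^r$ values.

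Fix one such value $\mu$. For a multiset $S$ of size at most $T$, let $\varphi(S)$ be the probability that $A$, run on $S$ in random order, returns no $h$ with
$$L(h,\mu)\le L^*(\mu)+\Delta'-1 .$$
Set $\varphi(S)=0$ for larger $S$. Let $S_t$ be the multiset of points kept through time $t$. When $M^+=\mu$, we have $L(h,M)\le L(h,\mu)$ and $L^*(\mu)\le L^*(M)+1$. So the probability that the lemma fails and $M^+=\mu$ is at most $\mathbb E[\varphi(S_\tau)\mathbf 1\{M^+=\mu\}]$.

*The Poisson sample.* Write $\mu=mP$ with $P\in\mathcal P$, and recall that $\Delta'-1=2\Delta+8\log(1/\delta)$. If $m\le8\log(1/\delta)$, then $\varphi=0$. Otherwise, $\Pi_\mu$ has at least $m/2$ points except with probability $e^{-m/8}\le\delta$. Given their number, the shuffled points are i.i.d. from $P$, so (1) applies. In both cases,
$$\mathbb E\varphi(\Pi_\mu)\le2\delta .$$

*The adaptive sample.* Put $U_t=\mu-\sum_{s\le t}p_sP_s$ and $\Phi(S,U)=\mathbb E\varphi(S+\Pi_U)$. Define
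$$N_t=\begin{cases}\Phi(S_t,U_t)/\Gamma(U_t)&\text{if }U_t\in\zeta Q+\mathcal C,\\0&\text{otherwise.}\end{cases}$$
We claim that $N_t$ is a supermartingale. Condition on the past and on $P_t$, which together determine $U_t$. If $U_t\notin\zeta Q+\mathcal C$, then $N_t=0\le N_{t-1}$. Otherwise, $U_{t-1}=U_t+p_tP_t$ also lies in $\zeta Q+\mathcal C$. By Lemma 3, we may apply Lemma 4 to $\varphi(S_{t-1}+\cdot)$ with $\beta=\Gamma(U_t)/\Gamma(U_{t-1})$. This bounds the conditional mean of $\Phi(S_t,U_t)$ by $\beta\,\Phi(S_{t-1},U_{t-1})$, proving the claim. Consequently,
$$\mathbb EN_\tau\le N_0\le2\delta/\Gamma(\mu).$$

On the event $M^+=\mu$, the measure $U_\tau$ lies in $\zeta Q+\mathcal C$ and has mass at most $1$. Then $\Pi_{U_\tau}$ is empty with probability at least $1/e$, so $N_\tau\ge\varphi(S_\tau)/(e\,\Gamma(\zeta Q))$. Every coordinate of $\mu$ is at most $2T+1$. Monotonicity and homogeneity of $\Gamma$ now give
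$$\mathbb E\big[\varphi(S_\tau)\mathbf 1\{M^+=\mu\}\big]\le2e\delta\,\frac{\Gamma(\zeta Q)}{\Gamma(\mu)}\le2e\delta\Big(\frac{2T+1}\zeta\Big)^r\le2e\delta\,(5T^2)^r .$$
Summing over $\mu$ and using $T\ge8$, the failure probability is at most
$$2e\delta\,(45T^4)^r\le\delta\,T^{6r+1}\le T^{-4}.\qquad∎$$
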